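# THE LIMIT OF FORWARD-BACKWARD SPLITTING IS PSPACE-HARD TO PREDICT

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convex signal recovery problem has several solutions, the forward-backward algorithm converges to one of them. We determine the complexity of finding out which one, for finite-dimensional problems with rational data written in binary. For iterative soft-thresholding, for alternating projections between an affine subspace and the nonnegative orthant, and for parallel projections onto half-spaces, it is PSPACE-complete to decide whether the first coordinate of the limit is at most $1/3$ or at least $2/3$. Hardness persists when the solution set is a known line segment, and it extends to the Douglas–Rachford algorithm for $\ell^1$ regularization. The hard instances are exponentially ill conditioned. In the opposite direction, for these problems and constant step sizes bounded away from the stability threshold, the limit can be located to within $\varepsilon$ times the initial distance to the solution set in time polynomial in the size of the data and in $1/\varepsilon$.

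**Key words.** alternating projections, computational complexity, forward-backward algorithm, implicit regularization, iterative soft-thresholding, projected Landweber method, proximity operator

**AMS subject classifications.** 65K10, 68Q17, 90C25, 90C60, 94A12

## 1. Introduction

Combettes and Wajs [6] showed that many signal recovery models take the form

$$\underset{x\in\mathcal H}{\text{minimize}}\quad F(x)=f_1(x)+f_2(x),\tag{1.1}$$

where $f_1\in\Gamma_0(\mathcal H)$ and $f_2\colon\mathcal H\to\mathbb R$ is convex with a $1/\beta$-Lipschitz gradient. They also showed that many recovery methods are instances of the forward-backward iteration

$$x_{n+1}=x_n+\lambda_n\Big(\operatorname{prox}_{\gamma_nf_1}\big(x_n-\gamma_n(\nabla f_2(x_n)+b_n)\big)+a_n-x_n\Big).\tag{1.2}$$

Their main theorem gives convergence to some point of the solution set $G$. If $G$ is not a singleton, the recovered signal is therefore chosen by the algorithm, and one would like to know the rule behind the choice.

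For linear iterations the rule is classical. The Landweber method, and alternating projections onto two intersecting affine subspaces, converge to the projection of $x_0$ onto $G$. This fails for nonlinear iterations, and it is natural to look for another variational principle to replace it (see [16] for continuous steepest descent, and [2] for a negative result on the related question of projection cycles). The aim of this paper is to decide whether any efficiently usable rule can exist. We test the question on three basic methods covered by [6].

**PROBLEM 1.1.** Consider one of the following formulations with rational data, together with its forward-backward iteration started at $x_0=0$.

- (i) *Iterative soft-thresholding* [7]. Minimize $\|x\|_1+\frac12\|Tx-z\|^2$, where $\|T\|\le1$, via $x_{n+1}=\operatorname{prox}_{\|\cdot\|_1}(x_n+T^*(z-Tx_n))$.
- (ii) *Alternating projections.* Minimize $\frac12\|Tx-z\|^2$ subject to $x\ge0$, where $T$ is an orthogonal projector and $Tz=z$, via $x_{n+1}=(x_n+T^*(z-Tx_n))^+$. This is also a projected Landweber iteration [9].
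- (iii) *Parallel projections.* Minimize $\frac1{2m}\sum_{i=1}^md_{H_i}^2(x)$, where the $H_i$ are closed half-spaces, via the gradient method $x_{n+1}=\frac1m\sum_{i=1}^mP_{H_i}x_n$.

It is promised that the first coordinate of $\lim x_n$ is either at most $1/3$ or at least $2/3$. The objective is to decide which.

Each formulation is a convex quadratic program, so that an exact solution can be found in polynomial time. We prove that Problem 1.1 is nevertheless PSPACE-complete in each case, even when $G$ is a segment with known endpoints. Thus, unless $\mathrm P=\mathrm{PSPACE}$, no selection principle that can be solved in polynomial time describes the limit. A single hard instance serves for all splittings of $F$, all admissible relaxations, and all step sizes that respect a prescribed upper bound and a prescribed margin below $2\beta$.

Our instances contain exponentially large numbers, written with polynomially many digits. Some such feature is needed: for constant steps with a fixed margin below $2\beta$, we compute the limit to within $\varepsilon\,d_G(x_0)$ in time polynomial in the size of the data and in $1/\varepsilon$.

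The closest results known to us concern methods whose steps are discontinuous. Predicting the simplex method is hard [1, 8, 12]; in particular, finding the solution returned by Dantzig's rule is PSPACE-complete [12]. Online subgradient descent on hinge losses can simulate polynomial-space computations [5]. The complexity of finding stationary points of nonconvex problems is studied in [10, 11], and computability for general nonexpansive operators in [19]. In Problem 1.1, by contrast, one iterates a single, explicitly given, piecewise affine nonexpansive operator, which can never amplify a difference between two states.

Section 2 collects background and compares forward-backward orbits with approximate descent curves. In Section 3, we evaluate quantified Boolean formulas with a cascade of running maxima, which uses no feedback. Section 4 realizes this cascade as steepest descent on a polytope. The hardness theorems are proved in Section 5 and the upper bounds in Section 6.

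**1.1. Notation.** Throughout, $\mathcal H$ is a Euclidean space with scalar product $\langle\cdot\mid\cdot\rangle$, and $\Gamma_0(\mathcal H)$ is the class of proper lower semicontinuous convex functions on it. For such a function, $\operatorname{prox}_fx$ is the minimizer of $f+\frac12\|\cdot-x\|^2$. The indicator function, distance function, and projector of a set $C$ are $\iota_C$, $d_C$, and $P_C$. The vector $\mathbf 1$ has all entries equal to $1$, and $x^+$, $x^-$ are the positive and negative parts of $x$. We set $\Delta=F-\min F$ and, for $e\ge0$,

$$\partial_eF(y)=\{v\in\mathcal H\mid(\forall x\in\mathcal H)\ \ F(x)\ge F(y)+\langle x-y\mid v\rangle-e\}.$$

Rational numbers are written in binary, and polyhedra are given by linear inequalities.

## 2. Preliminary results

**2.1. Background.** We shall use the following known results.

**LEMMA 2.1** [23], [21, Theorem 19.1]. *It is PSPACE-complete to find the truth value $[\Phi]\in\{0,1\}$ of a formula*

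$$\Phi=\forall X_q\,\exists X_{q-1}\cdots\forall X_2\,\exists X_1\ \psi(X_1,\dots,X_q),\tag{2.1}$$

*where $q\ge2$ is even and $\psi$ is a disjunction of conjunctions of literals.*

This version is obtained from the usual conjunctive one by negation and the insertion of dummy variables.

**LEMMA 2.2** [14]. *A rational convex quadratic function that is bounded below on a nonempty rational polyhedron has a rational minimizer there, which can be computed in polynomial time.*

**LEMMA 2.3** [13], [22, Theorem 10.5]. *Given a nonempty rational polyhedron $C=\{x\mid Ax\le b\}$, one can compute in polynomial time an integer $H\ge1$ such that $d_C(x)\le H\|(Ax-b)^+\|_\infty$ for every $x$.*

**LEMMA 2.4** [4, Théorème 3.1]. *Let $f\in\Gamma_0(\mathcal H)$ and suppose that $\partial f(p_0)\neq\varnothing$. Then there is a Lipschitz curve $p\colon[0,+\infty[\,\to\operatorname{dom}f$ such that $p(0)=p_0$ and $-\dot p(t)\in\partial f(p(t))$ almost everywhere.*

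**LEMMA 2.5** [6, Theorem 3.4]. *Suppose that $G\ne\varnothing$, that $\sum_n(\|a_n\|+\|b_n\|)<+\infty$, and that*

$$0<\inf\gamma_n\le\sup\gamma_n<2\beta,\qquad0<\inf\lambda_n\le\sup\lambda_n\le1.\tag{2.2}$$

*Then the sequence (1.2) converges to a point of $G$.*

We call an orbit of (1.2) *exact* if $a_n\equiv b_n\equiv0$. Under (2.2), each exact step is a nonexpansive map that fixes the points of $G$ [3]. Consequently, the limit of (1.2) and the limit of the exact orbit from $x_0'$ with the same parameters are at distance at most

$$\|x_0-x_0'\|+\sum_n(\|a_n\|+\gamma_n\|b_n\|).\tag{2.3}$$

**2.2. Comparison with descent curves.** Assume that $G\neq\varnothing$. The first lemma is standard.

**LEMMA 2.6.** *Let $x\in\mathcal H$ and $\gamma>0$. Set $y=\operatorname{prox}_{\gamma f_1}(x-\gamma\nabla f_2(x))$ and $v=(x-y)/\gamma$. Then $v\in\partial_eF(y)$ with $e=\gamma^2\|v\|^2/(2\beta)$.*

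*Proof.* Let $x'\in\mathcal H$. Since $v-\nabla f_2(x)\in\partial f_1(y)$, we have $f_1(x')\ge f_1(y)+\langle x'-y\mid v-\nabla f_2(x)\rangle$. Convexity and the Lipschitz continuity of $\nabla f_2$ give

$$f_2(x')\ge f_2(x)+\langle x'-x\mid\nabla f_2(x)\rangle\ge f_2(y)+\langle x'-y\mid\nabla f_2(x)\rangle-\frac{\|x-y\|^2}{2\beta}.$$

Add the two inequalities. □

A *descent curve with defect* $e\colon[0,+\infty[\,\to[0,+\infty[$ is a locally Lipschitz curve $p$ that converges to a point $p_\infty$ and satisfies $-\dot p(t)\in\partial_{e(t)}F(p(t))$ almost everywhere.

If $v\in\partial_{e'}F(y)$, adding the two subgradient inequalities gives $\langle y-p\mid v+\dot p\rangle\ge-e-e'$. Hence, on any interval on which a curve $x(\cdot)$ has velocity $-v$,

$$\frac12\frac{d}{dt}\|x-p\|^2\le e+e'-\langle x-y\mid v+\dot p\rangle\quad\text{a.e.}\tag{2.4}$$

The next estimate adapts to (1.2) a technique used in [20] for the implicit Euler scheme.

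**PROPOSITION 2.7.** *Let $p$ be a descent curve with integrable defect $e$. Let $\bar x$ be the limit of an exact orbit that starts at $p(0)$ and satisfies (2.2), with $\bar\gamma=\sup\gamma_n\le(2-\alpha)\beta$ for some $\alpha>0$. Then*

$$\|\bar x-p_\infty\|^2\le2\int_0^{+\infty}e+\frac{4\bar\gamma}{\alpha}\Delta(p(0))+\frac{\bar\gamma}2\int_0^{+\infty}\|\dot p\|^2.\tag{2.5}$$

*Proof.* We may assume that $\Delta(p(0))<+\infty$. Associate $y_n$, $v_n$, and $e_n$ with $(x_n,\gamma_n)$ as in Lemma 2.6, and set $\tau_n=\lambda_n\gamma_n$. Then $x_{n+1}=x_n-\tau_nv_n$. The subgradient inequality, evaluated at $x_n$, gives $F(x_n)\ge F(y_n)+\alpha\gamma_n\|v_n\|^2/2$. By convexity,

$$F(x_{n+1})\le F(x_n)-\alpha\tau_n\|v_n\|^2/2.\tag{2.6}$$

Let $x(\cdot)$ be the polygonal curve that travels from $x_n$ to $x_{n+1}$ in time $\tau_n$. It is defined on $[0,+\infty[$ by (2.2). On its $n$th segment, $x(t)-y_n=\vartheta v_n$ with $0\le\vartheta\le\gamma_n$. Moreover, $e_n\le\bar\gamma\|v_n\|^2$ and $-\langle v_n\mid v_n+\dot p\rangle\le\|\dot p\|^2/4$. Thus (2.4) yields

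$$\frac12\frac d{dt}\|x-p\|^2\le e+\bar\gamma\|v_n\|^2+\frac{\bar\gamma}4\|\dot p\|^2.$$

Integrate, and use the bound $\sum_n\tau_n\|v_n\|^2\le2\Delta(x_0)/\alpha$ supplied by (2.6). □

## 3. Cascades of running maxima

**3.1. Definitions.** A running maximum is a one-sided play operator in the theory of hysteresis [15]. It is the only form of memory that we need.

**DEFINITION 3.1.** A *cascade* consists of an integer $S\ge1$ and functions $\ell_1,\dots,\ell_N$ of $u=(u_0,\dots,u_N)$ with the following properties. Each $\ell_j$ is the maximum of finitely many rational affine functions of $(u_0,\dots,u_{j-1})$, one of which is zero, and $\ell_j(0)=0$. The *run* of the cascade is the continuous curve $\bar u$ defined recursively on $[0,S]$ by

$$\bar u_0(s)=s,\qquad\bar u_j(s)=\max_{0\le s'\le s}\ell_j(\bar u(s')).\tag{3.1}$$

It is convenient to design cascades in other coordinates. A *peak detector* with input $\phi$ and decay rate $\delta\ge0$ produces the output

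$$r(s)=\max_{0\le s'\le s}\big(\phi(s')-\delta(s-s')\big).\tag{3.2}$$

Consider a list of $N$ peak detectors with rational rates, in which each input $\phi_j$ is a maximum of finitely many rational affine functions of $s$ and of the preceding outputs. This list becomes a cascade under the substitution

$$u_0=s,\qquad u_j=r_j+\delta_js-\phi_j(0),\qquad\ell_j=\max\{0,\ \phi_j+\delta_js-\phi_j(0)\},\tag{3.3}$$

where $\phi_j(0)$ is the value of the input at time $0$.

**3.2. Evaluation of quantified formulas.** Repeated folding produces exponentially many oscillations with few variables, as in the exponentially long regularization paths of [18]. We use it to scan all truth assignments, while one detector per quantifier stores a partial result.

**PROPOSITION 3.2.** *Given $\Phi$ as in (2.1), one can compute in polynomial time a cascade and a rational point $u^*$ such that:*

- (i) $u_0^*=S$, $u_N^*=0$, *and* $u_j^*=\ell_j(u^*)$ *for* $1\le j\le N$.
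- (ii) $\bar u_j(S)=u_j^*$ *for* $j<N$, *and* $\bar u_N(S)=[\Phi]$.

*Proof.* Set $S=2^{q+3}$.

*Clocks.* For $0\le h\le q+1$, let $Z_h$ be the set of odd multiples of $2^h$ in $]0,2^{q+2}[$, and let $d_h\colon\mathbb R\to\mathbb R$ be the distance to $Z_h$. Then

$$d_{q+1}(s)=|s-2^{q+1}|,\qquad d_h=|d_{h+1}-2^h|\quad(0\le h\le q).$$

The shifted functions $d_h'(s)=d_h(s-2)$ obey the same recursion. Set also $d_*(s)=|s-3\cdot2^q|$. A detector with rate $1$ reproduces any $1$-Lipschitz input. Hence all these functions are the outputs of a list of $O(q)$ detectors.

*Assignments.* For $1\le h\le q$, the function $d_{h+1}-2^h$ vanishes exactly on $Z_h$ and changes sign at each point of $Z_h$. For $s\notin Z_h$, set $X_h(s)=1$ if it is positive at $s$, and $X_h(s)=0$ otherwise. Define the *cost* of the literal $X_h$ as $d_h'-(d_{h+1}'-2^h)$, and that of $\neg X_h$ as $d_h'+(d_{h+1}'-2^h)$. Costs are nonnegative.

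Let $t\in Z_0$ and $|s-t|\le1/2$. Since $Z_h$ consists of even integers, $d_h'(s)\ge1/2$ and $X_h(s-2)=X_h(t-2)$. The cost of a literal at time $s$ is therefore $0$ if the assignment $X(t-2)$ satisfies it, and at least $1$ otherwise.

*Quantifiers.* Append detectors with outputs $r_0,\dots,r_q$. The rate of $r_h$ is $2^{-h-2}$ for $h<q$, and the rate of $r_q$ is $0$. The inputs are

$$\begin{aligned}\phi_0&=\max\Big\{0,\ \max_{\mathcal C}\big(1-2d_0-\text{sum of the costs of the literals of }\mathcal C\big)\Big\},\\ \phi_h&=\max\{0,\ 1-2d_h-8r_{h-1}\}\qquad(1\le h<q),\\ \phi_q&=\max\{0,\ 1-2d_*-8r_{q-1}\},\end{aligned}$$

where $\mathcal C$ ranges over the conjunctions of $\psi$.

Let $\Lambda_t(s)=(1-2|s-t|)^+$ be the pulse centered at $t$. We claim that

$$\phi_h=\sum_{t\in Z_h}\nu_h(t)\Lambda_t\quad\text{with }\nu_h(t)\in\{0,1\},\tag{3.4}$$

where only $t=3\cdot2^q$ occurs if $h=q$. We claim further that $\nu_0(t)=\psi(X(t-2))$ and that, for $h\ge1$,

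$$\nu_h(t)=1\quad\Leftrightarrow\quad\nu_{h-1}(t-2^{h-1})=\nu_{h-1}(t-3\cdot2^{h-1})=0,\tag{3.5}$$

with the convention that $\nu_{h-1}$ vanishes at negative arguments.

The case $h=0$ follows from the properties of the costs. Now let $h\ge1$, $a=2^{h-1}$, $t\in Z_h$, and $|s-t|\le1/2$. The pulses of $\phi_{h-1}$ are centered at points $t+ka$ with $k$ odd, and $r_{h-1}$ has rate $1/(4a)$.

- A pulse with $k\ge1$ vanishes on $[0,s]$.
- A pulse with $k\le-5$ has ended at least $5a-1\ge4a$ time units before $s$, so its contribution to (3.2) is nonpositive.
- A pulse with $k\in\{-1,-3\}$ forces $r_{h-1}(s)\ge1-(3a+1/2)/(4a)\ge1/8$.

Thus $8r_{h-1}(s)\ge1$ if one of the last two pulses is present, and $r_{h-1}(s)=0$ otherwise. Since $\phi_h$ vanishes where $d_h\ge1/2$ (where $d_*\ge1/2$ if $h=q$), this proves (3.4) and (3.5).

*The computed value.* Define $\psi_0=\psi$ and $\psi_h(X_{h+1},\dots,X_q)=\neg\exists X_h\,\psi_{h-1}$. Since $q$ is even, $\psi_q=[\Phi]$. For $t\in Z_h$ with $t\ge3\cdot2^h$, set

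$$J_h(t)=\,]t-3\cdot2^h,\ t-2^h[.$$

The endpoints of this interval are consecutive multiples of $2^{h+1}$, so $X_{h+1},\dots,X_q$ are constant on it. We show that $\nu_h(t)$ is the value of $\psi_h$ at these constants.

For $h=0$, this holds because $t-2\in J_0(t)$. For $h\ge1$, the midpoint of $J_h(t)$ belongs to $Z_h$, so $X_h$ takes opposite values on the two halves of the interval. These halves are $J_{h-1}(t-3\cdot2^{h-1})$ and $J_{h-1}(t-2^{h-1})$. The assertion now follows from (3.5) by induction. In particular, $r_q(S)=\nu_q(3\cdot2^q)=[\Phi]$.

*The final state.* All pulses are supported in $[1/2,2^{q+2}]$. Hence $\phi_h(0)=\phi_h(S)=0$ for every $h$, and $r_h(S)=0$ for $h<q$. At time $S$, every detector except possibly the last therefore has output equal to its input. Number all the detectors from $1$ to $N$, apply (3.3), and set $u_0^*=S$ and $u_j^*=\phi_j(S)+\delta_jS-\phi_j(0)$. These numbers are known explicitly, and (i) and (ii) follow. □

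## 4. Steepest descent on a polytope

**4.1. The polytope of a cascade.** Take the cascade of Proposition 3.2. Let $K\ge2$ be an integer such that all the affine pieces of the $\ell_j$ are $K$-Lipschitz for $\|\cdot\|_\infty$, and set $B=K^N$. Define

$$U_j(s)=u_j^*+K^j(S-s)\quad(1\le j<N),\qquad U_N(s)=1+K^N(S-s).$$

Set $I_0(u)=[0,S]$ and $I_j(u)=[\ell_j(u),U_j(u_0)]$ for $j\ge1$, and let

$$Q=\{u\in\mathbb R^{N+1}\mid u_j\in I_j(u)\text{ for }0\le j\le N\}.$$

**LEMMA 4.1.**

- (i) *$Q$ is a polytope that contains $0$. Its face $\{u_0=S\}$ is $\{(u_0^*,\dots,u_{N-1}^*)\}\times[0,1]$, and $\|u\|_\infty\le BS$ on this face.*
- (ii) *Let $u\in Q$, $0\le j\le N$, and $\xi\in I_j(u)$. Then there exists $u'\in Q$ such that $u_k'=u_k$ for $k<j$, $u_j'=\xi$, and $\|u'-u\|_\infty\le B|\xi-u_j|$.*

*Proof.* Suppose that $u_k\in I_k(u)$ for all $k<j$. Using Proposition 3.2(i), we obtain by induction

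$$|u_k-u_k^*|\le K^k(S-u_0)\quad(k<j),\qquad|\ell_j(u)-u_j^*|\le K^j(S-u_0).\tag{4.1}$$

In particular, $I_j(u)\ne\varnothing$.

(i): We have $0\in Q$ since $\ell_j(0)=0\le U_j(0)$. Boundedness and the description of the face follow from (4.1). Taking $u=0$ in (4.1) gives $|u_j^*|\le BS$.

(ii): For $k=j+1,\dots,N$ in turn, let $u_k'$ be the projection of $u_k$ onto the nonempty interval $I_k(u')$. Then $|u_k'-u_k|$ does not exceed the larger of the displacements of the two endpoints of $I_k$. By induction, $|u_k'-u_k|\le K^k|\xi-u_j|$. □

**4.2. Realization of the run.** We now embed $Q$ so that each coordinate is much easier to move than its predecessors. Rapidly decreasing weights are a familiar device in complexity reductions; see, e.g., [11].

**THEOREM 4.2.** *Given $\Phi$ as in (2.1) and a rational $\varepsilon\in\,]0,1/3]$, one can compute in polynomial time integers $D$ and $c\ge2$, a proper rational affine subspace $V$ of $\mathbb R^D$, and rational points $g_0,g_1\in V$ with the properties below, where*

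$$C=V\cap\mathbb R_+^D,\qquad W=V-V,\qquad w=P_W\mathbf 1,\qquad\varrho(x)=\langle g_0-x\mid w\rangle.$$

- (i) *$\varrho\ge0$ on $C$, and $\{x\in C\mid\varrho(x)=0\}=[g_0,g_1]$. The first coordinates of $g_0$ and $g_1$ are $0$ and $1$.*
- (ii) *There is a Lipschitz curve $p\colon[0,+\infty[\,\to C$ such that, almost everywhere, $D\varrho(p(t))\le ce^{-t}$, $\|\dot p(t)\|\le ce^{-t}$, and*

$$(\forall x\in C)\quad\langle x-p\mid\dot p\rangle\ge\varrho(p)\big(\varrho(p)-\varrho(x)\big).\tag{4.2}$$

- (iii) *The curve converges to a point $p_\infty\in[g_0,g_1]$. Every $x\in[g_0,g_1]$ with $\|x-p_\infty\|\le\|p(0)\|+D/\varepsilon+3$ has first coordinate within $\varepsilon$ of $[\Phi]$.*

*Proof.* Write the affine inequalities that define $Q$ as $\pi_i(u)\ge0$, $1\le i\le L$, with $\pi_1(u)=u_N$. Using (4.1), compute an integer $M$ such that every $\pi_i$ is at most $M$ on $Q$ and is $M$-Lipschitz for $\|\cdot\|_\infty$. Set $D=2L+2N$, and let $R$ be the least integer such that

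$$R\ge B,\qquad\frac{\varepsilon R}2\ge LM+\frac D\varepsilon+3,\qquad\theta B^2S\le\frac\varepsilon2,\quad\text{where }\theta=\frac{(N+LM^2)B}{R^2}.\tag{4.3}$$

Define an injective affine map $E\colon\mathbb R^{N+1}\to\mathbb R^D$ by

$$Eu=\Big(\big(\pi_i(u),\ M-\pi_i(u)\big)_{1\le i\le L},\ \big(R^{N+1}u_0+R^{N+1-j}u_j,\ R^{N+1}u_0-R^{N+1-j}u_j\big)_{1\le j\le N}\Big).$$

Let $V$ be its range. Let $g_0$ and $g_1$ be the images of the endpoints $u_N=0$ and $u_N=1$ of the face in Lemma 4.1(i). All these data have polynomial size.

(i): We have $C\subset E(Q)$. Conversely, $Eu\in C$ whenever $u\in Q$ and $\|u\|_\infty\le Bu_0$, because $R\ge B$. Summing coordinates gives

$$\varrho(Eu)=\langle g_0-Eu\mid\mathbf 1\rangle=2NR^{N+1}(S-u_0).\tag{4.4}$$

The claim follows from Lemma 4.1(i).

(ii): Apply Lemma 2.4 to $\iota_{E(Q)}+\varrho^2/2$ with initial point $E0$. We obtain a Lipschitz curve $p=Eu$ with $u(0)=0$ that satisfies (4.2) for all $x\in E(Q)$. Set $\mu_0=NR^{2N+2}$ and $\mu_j=R^{2(N+1-j)}$ for $j\ge1$, and let $\pi_i^0$ be the linear part of $\pi_i$. After division by $2$, the inequality states that, for every $u'\in Q$,

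$$\sum_{k=0}^N\mu_k\dot u_k(u_k'-u_k)+\sum_{i=1}^L\pi_i^0(\dot u)\,\pi_i^0(u'-u)\ge2N\mu_0(S-u_0)(u_0'-u_0).$$

Insert the point $u'$ of Lemma 4.1(ii). Since $\mu_k\le\mu_j/R^2$ for $k>j$ and $1\le\mu_j/R^2$, the terms with $k>j$ and the second sum together have absolute value at most $\mu_j\theta\|\dot u\|_\infty|\xi-u_j|$. Hence, almost everywhere and for all $\xi\in I_j(u)$,

$$\dot u_j\,(\xi-u_j)\ge-\theta\|\dot u\|_\infty|\xi-u_j|\qquad(j\ge1),\tag{4.5}$$

$$\big(\dot u_0-2N(S-u_0)\big)(\xi-u_0)\ge-\theta\|\dot u\|_\infty|\xi-u_0|\qquad(j=0).\tag{4.6}$$

Fix a time $t>0$ at which $u$ is differentiable and these inequalities hold, and let $j\ge1$. If $u_j$ is interior to $I_j(u)$, then (4.5) gives $|\dot u_j|\le\theta\|\dot u\|_\infty$. Otherwise, one of the affine constraints on $u_j$ is active. Its slack is minimal at $t$ and therefore has zero derivative, so that $|\dot u_j|\le K\max_{k<j}|\dot u_k|$ or $|\dot u_j|=K^j|\dot u_0|$. By induction, $|\dot u_j|\le K^j\max\{|\dot u_0|,\theta\|\dot u\|_\infty\}$. Since $\theta B\le1/2$, it follows that

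$$\|\dot u\|_\infty\le B|\dot u_0|.$$

If $u_0<S$, then (4.6) with $\xi=S$ gives $\dot u_0+|\dot u_0|/2\ge2N(S-u_0)$, whence $\dot u_0\ge S-u_0$. If $u_0=S$, then $\dot u_0=0$. Thus $u_0$ is nondecreasing, and

$$S-u_0(t)\le Se^{-t},\qquad\|u(t)\|_\infty\le Bu_0(t),\qquad\int_0^{+\infty}\|\dot u\|_\infty\le BS.\tag{4.7}$$

In particular, $p(t)\in C$. Set $c=D\varrho(p(0))=2DNR^{N+1}S$. Then (4.4) gives $D\varrho(p(t))\le ce^{-t}$. Finally, take $x=p(t-h)$ in (4.2), divide by $h$, and let $h\downarrow0$. This yields $\|\dot p\|^2\le\varrho(p)\langle\dot p\mid w\rangle$. Since $\|w\|\le D$, we obtain $\|\dot p(t)\|\le ce^{-t}$.

(iii): By (i) and (ii), $p$ converges to a point $p_\infty\in[g_0,g_1]$. Set $\hat u(t)=\bar u(u_0(t))$. Since $u_0$ is continuous and nondecreasing, $\hat u_j$ is the running maximum of $\ell_j(\hat u)$. By Proposition 3.2(ii), $\hat u_j\le\bar u_j(S)\le U_j(u_0)$. Let

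$$\delta_j=\sup_{t\ge0}\max_{k\le j}|u_k(t)-\hat u_k(t)|.$$

Then $\delta_0=0$, and we claim that

$$\delta_j\le K\delta_{j-1}+\theta BS.\tag{4.8}$$

Note that $|\ell_j(u)-\ell_j(\hat u)|\le K\delta_{j-1}$ and $u_j(0)=\hat u_j(0)$.

- On an interval where $u_j-\hat u_j>K\delta_{j-1}$, we have $u_j>\ell_j(u)$. Hence $\dot u_j\le\theta\|\dot u\|_\infty$ by (4.5), while $\hat u_j$ is nondecreasing.
- On an interval where $\hat u_j-u_j>K\delta_{j-1}$, we have $\hat u_j>\ell_j(\hat u)$, so $\hat u_j$ is constant. Moreover, $u_j<U_j(u_0)$, so $\dot u_j\ge-\theta\|\dot u\|_\infty$ by (4.5).

By (4.7), $|u_j-\hat u_j|$ can grow by at most $\theta BS$ on such an interval. This proves (4.8).

It follows that $\delta_N\le\theta B^2S\le\varepsilon/2$. Since $\hat u_N(t)\to[\Phi]$, the first coordinate of $p_\infty$ is within $\varepsilon/2$ of $[\Phi]$. Two points of $[g_0,g_1]$ whose first coordinates differ by $\vartheta$ are at distance at least $R|\vartheta|$. As $\|p(0)\|\le\|p(0)\|_1=LM$, the second condition in (4.3) completes the proof. □

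## 5. Hardness of predicting the limit

**5.1. The forward-backward algorithm.** We can now prove the main result.

**THEOREM 5.1.** *Fix one of the formulations in Problem 1.1. Given $\Phi$ as in (2.1) and a rational $\varepsilon\in\,]0,1/3]$, one can compute in polynomial time an instance of that formulation, with objective $F$ (including its constraint), and rational points $g_0,g_1$ such that the following hold.*

- (i) *$G=[g_0,g_1]$, and the first coordinates of $g_0$ and $g_1$ are $0$ and $1$.*
- (ii) *Let $F=f_1+f_2$ be any decomposition as in (1.1). Let $(x_n)_{n\in\mathbb N}$ be generated by (1.2), where (2.2) holds and*

$$\sup\gamma_n\le\min\{(2-\varepsilon)\beta,\ 1/\varepsilon\},\qquad\|x_0\|+\sum_n(\|a_n\|+\gamma_n\|b_n\|)\le1.$$

*Then the first coordinate of $\lim x_n$ is within $\varepsilon$ of $[\Phi]$.*

*Proof.* We use the objects of Theorem 4.2. The matrix $A=\mathrm{Id}-P_W$ and the vector $w$ are rational and computable in polynomial time, and $\|A(x-g_0)\|=d_V(x)$. Lemma 2.3 provides an integer $H$ such that $d_C(x)\le H\max\{d_V(x),\|x^-\|\}$. Set

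$$\kappa=\frac1{10DH^2},\qquad\sigma=\frac{\kappa\varepsilon}{16c^3}.\tag{5.1}$$

*Soft-thresholding.* Define $Tx=(Ax,\sigma\langle x\mid w\rangle)$ and $z=Tg_0+(A\mathbf 1,1/\sigma)$. Since $Aw=0$ and $\sigma\|w\|\le1$, we have $\|T\|=1$. Moreover, $T^*(A\mathbf 1,1/\sigma)=\mathbf 1$. Up to an additive constant, therefore,

$$F(x)=2\|x^-\|_1+\tfrac12\|T(x-g_0)\|^2=2\|x^-\|_1+\tfrac12d_V^2(x)+\tfrac{\sigma^2}2\varrho(x)^2.\tag{5.2}$$

We drop that constant and set $\eta=\sigma^2$.

*Alternating projections.* In $\mathbb R^D\times\mathbb R$, let $\widetilde V=\{(x,\zeta)\mid x\in V,\ \zeta+\sigma\varrho(x)=0\}$. Let $T$ be the projector onto $(\widetilde V-\widetilde V)^\perp$, and let $z=T(g_0,0)$. Since $w\in W$, on the nonnegative orthant we have

$$F(x,\zeta)=\tfrac12d_{\widetilde V}^2(x,\zeta)=\tfrac12d_V^2(x)+\frac{(\zeta+\sigma\varrho(x))^2}{2(1+\sigma^2\|w\|^2)}.$$

Set $\eta=\sigma^2/(1+\sigma^2\|w\|^2)$.

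*Parallel projections.* In $\mathbb R^D\times\mathbb R$, take the following half-spaces:

- the $D$ half-spaces that express $x\ge0$;
- the two half-spaces $\pm\langle x-g_0\mid a\rangle\le0$ for each nonzero row $a$ of $A$;
- the two half-spaces $\sigma\varrho(x)\pm\zeta\le0$.

Their number $m$ is at most $5D$. The rows of $A$ have norm at most $1$, and $t\mapsto(t^+)^2$ is convex. Hence

$$F(x,\zeta)\ge\frac{\|x^-\|^2+d_V^2(x)}{2m}+\frac\eta2(\varrho(x)^+)^2,\quad\text{where }\eta=\frac{2\sigma^2}{m(1+\sigma^2\|w\|^2)}.$$

We treat the three cases together, identifying $\mathbb R^D$ with $\mathbb R^D\times\{0\}$ and omitting $\zeta$ in the first case. In each of them, $F\ge0$, and $F$ vanishes exactly on $[g_0,g_1]$ by Theorem 4.2(i). This proves (i). Furthermore, $0<\eta\le\sigma^2$, $F=\eta\varrho^2/2$ on $C$, and

$$F(x,\zeta)\ge\kappa\min\{d_C(x),d_C^2(x)\}+\frac\eta2(\varrho(x)^+)^2.\tag{5.3}$$

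We next show that $\tilde p(t)=p(\eta t)$ is a descent curve of $F$. Fix $(x,\zeta)$, set $x'=P_Cx$ and $d=d_C(x)$, and evaluate $p$ and $\dot p$ at time $\eta t$. Convexity and Theorem 4.2(ii) give

$$\begin{aligned}\tfrac12(\varrho(x)^+)^2-\tfrac12\varrho(p)^2&\ge\varrho(p)\big(\varrho(x)-\varrho(p)\big)\\&\ge\varrho(p)\big(\varrho(x')-\varrho(p)\big)-ce^{-\eta t}d\\&\ge-\langle x-p\mid\dot p\rangle-2ce^{-\eta t}d.\end{aligned}$$

Set $\chi=\eta ce^{-\eta t}$. By (5.1), $2\chi\le\kappa$, so that $\kappa\min\{d,d^2\}-2\chi d\ge-\chi^2/\kappa$. In view of (5.3), $\tilde p$ is a descent curve with defect $e=\chi^2/\kappa$. Moreover,

$$\int_0^{+\infty}e=\frac{\eta c^2}{2\kappa},\qquad\|\dot{\tilde p}\|\le\chi,\qquad\Delta(p(0))\le\frac{\eta c^2}2.\tag{5.4}$$

Let $\bar x'$ be the limit of the exact orbit from $p(0)$ with the given parameters. Proposition 2.7 with $\alpha=\varepsilon$ and (5.1) yield

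$$\|\bar x'-p_\infty\|^2\le\eta c^2\Big(\frac1\kappa+\frac3{\varepsilon^2}\Big)\le1.$$

By Lemma 2.5 and (2.3), $\lim x_n$ lies in $[g_0,g_1]$, within $\|p(0)\|+2$ of $p_\infty$. Assertion (ii) follows from Theorem 4.2(iii). □

**REMARK 5.2.** The decompositions underlying Problem 1.1 admit $\beta=1$, so the step size restriction reduces to $\sup\gamma_n\le2-\varepsilon$. The size of the instance is polynomial in the size of $\Phi$ and the number of digits of $\varepsilon$, so this margin may be exponentially small. The choice $f_1=F$, $f_2=0$ shows that the theorem also applies to the proximal point algorithm with steps at most $1/\varepsilon$.

**5.2. The Douglas–Rachford algorithm.** Replacing the gradient step by a second proximal step does not make the limit easier to predict.

**THEOREM 5.3.** *Take the soft-thresholding instance constructed in Theorem 5.1, with $f_1=\|\cdot\|_1$ and $f_2=\frac12\|T\cdot-z\|^2$. Let $\gamma\in\,]0,1/\varepsilon]$ and $x_0=0$, and set*

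$$s_n=\operatorname{prox}_{\gamma f_2}x_n,\qquad y_n=\operatorname{prox}_{\gamma f_1}(2s_n-x_n),\qquad x_{n+1}=x_n+y_n-s_n.$$

*Then $(s_n)_{n\in\mathbb N}$ converges to a point of $G$ whose first coordinate is within $\varepsilon$ of $[\Phi]$.*

*Proof.* Moving the linear term $\langle\cdot\mid\mathbf 1\rangle$ from $f_1$ to $f_2$ translates $x_n$ by $\gamma\mathbf 1$ and leaves $s_n$ and $y_n$ unchanged. By (5.2), we may thus assume that $f_1(x)=2\|x^-\|_1$, $f_2(x)=\frac12\|T(x-g_0)\|^2$, and $x_0=\gamma\mathbf 1$.

The map $x_n\mapsto x_{n+1}$ is firmly nonexpansive [17]. Its fixed point set is $(\mathrm{Id}+\gamma\nabla f_2)(G)=G$. Hence every orbit converges to a point of $G$, and $(s_n)$ has the same limit.

Consider first the orbit from $p(0)+\gamma\nabla f_2(p(0))$, for which $s_0=p(0)$. Set $v_n=(s_n-y_n)/\gamma$ and $h_n=\nabla f_2(s_n)$. Then

$$x_n=s_n+\gamma h_n,\qquad x_{n+1}=x_n-\gamma v_n,\qquad y_n=\operatorname{prox}_{\gamma f_1}(s_n-\gamma h_n).$$

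Since $p(0)$ minimizes $f_1$, we have $\|v_0\|\le\|h_0\|\le\eta c$. By nonexpansiveness, $\|v_n\|\le\eta c$ for every $n$. Moreover, $v_n-h_n\in\partial f_1(y_n)$ and $0\in\partial f_1(p_\infty)$, so that

$$\begin{aligned}\langle x_n-p_\infty\mid v_n\rangle&=\langle y_n-p_\infty\mid v_n-h_n\rangle+\langle s_n-p_\infty\mid h_n\rangle+\gamma\|v_n\|^2\\&\ge\|h_n\|^2+\gamma\|v_n\|^2.\end{aligned}$$

Let $x(\cdot)$ travel from $x_n$ to $x_{n+1}$ in time $\gamma$. The last inequality shows that $\|x(t)-p_\infty\|$ is nonincreasing and that $\sum_n\gamma\|h_n\|^2\le\|x(0)-p_\infty\|^2\le4c^2$.

On the $n$th segment, $\|x(t)-y_n\|\le\gamma(\|h_n\|+\eta c)$. Thus Lemma 2.6, (2.4), and (5.4) give

$$\frac12\frac d{dt}\|x-\tilde p\|^2\le e+\frac{\gamma^2\eta^2c^2}2+2\gamma\eta c\,(\|h_n\|+\eta c).$$

We integrate over $[0,c/\eta]$ and use the Cauchy–Schwarz inequality and (5.1) to obtain

$$\|x(c/\eta)-p(c)\|^2\le(\gamma\eta c)^2+\frac{\eta c^2}\kappa+(\gamma^2+4\gamma)\eta c^3+8\gamma c^{5/2}\sqrt\eta\le1.$$

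Since $\|p(c)-p_\infty\|\le ce^{-c}\le1$, the limit of this orbit lies within $2$ of $p_\infty$. Its initial point lies within $\|p(0)\|+D/\varepsilon+1$ of $\gamma\mathbf 1$. Nonexpansiveness and Theorem 4.2(iii) complete the proof. □

## 6. Computation of the limit

**6.1. Problem statement and basic properties.** The upper bounds hold in the following setting, which contains the three iterations of Problem 1.1.

**PROBLEM 6.1.** Let

- (i) $C_1$ and $C_2$ be nonempty rational polyhedra, $T$ a rational matrix, and $x_0$ a rational point;
- (ii) $\omega\ge0$, $\mu>0$, $\beta>0$, $\alpha\in\,]0,1]$, and $\gamma>0$ be rational numbers such that $\beta\mu\|T\|^2\le1$ and $\gamma\le(2-\alpha)\beta$;
- (iii) $f_1=\omega\|\cdot\|_1+\iota_{C_1}$ and $f_2=\frac\mu2d_{C_2}^2\circ T$.

The objective is to approximate the limit $\bar x$ of $x_{n+1}=\operatorname{prox}_{\gamma f_1}(x_n-\gamma\nabla f_2(x_n))$.

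Parallel projections correspond to $\omega=0$, $C_1=\mathcal H$, $Tx=(x,\dots,x)$, $C_2=H_1\times\cdots\times H_m$, and $\mu=1/m$.

**LEMMA 6.2.** *In Problem 6.1, $G\ne\varnothing$. Set $d=d_G(x_0)$.*

- (i) *The number $d^2$ can be computed exactly in polynomial time. So can the forward-backward step and $\operatorname{prox}_{hF}$, for rational $h>0$, at rational points.*
- (ii) *One can compute in polynomial time an integer $H$ such that $d_G\le H(\Delta+\sqrt\Delta)$.*
- (iii) *For $n\ge1$, $\gamma\Delta(x_n)\le5d^2/(\alpha n)$ and $\|x_n-\bar x\|\le2d_G(x_n)$.*

*Proof.* The value $F(x)$ is the minimum over $(s,y)$ of

$$\Psi(x,s,y)=\omega\langle s\mid\mathbf 1\rangle+\frac\mu2\|Tx-y\|^2$$

subject to $x\in C_1$, $-s\le x\le s$, and $y\in C_2$. Lemma 2.2 provides a rational minimizer $\chi^*$ of $\Psi$ on this polyhedron. For a feasible $\chi=(x,s,y)$, write $Y\chi=Tx-y$. Then

$$\Psi(\chi)-\Psi(\chi^*)=\langle\chi-\chi^*\mid\nabla\Psi(\chi^*)\rangle+\frac\mu2\|Y(\chi-\chi^*)\|^2,$$

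and both terms on the right are nonnegative. The minimizers are therefore the feasible points that satisfy $\langle\chi-\chi^*\mid\nabla\Psi(\chi^*)\rangle\le0$ and $Y\chi=Y\chi^*$. They form a rational polyhedron whose projection is $G$. Now (i) follows from Lemma 2.2, and (ii) from Lemma 2.3.

(iii): Let $g=P_Gx_0$ and $v_n=(x_n-x_{n+1})/\gamma$. Lemma 2.6 gives $\Delta(x_{n+1})\le\langle x_n-g\mid v_n\rangle$, and hence

$$2\gamma\Delta(x_{n+1})\le\|x_n-g\|^2-\|x_{n+1}-g\|^2+\gamma^2\|v_n\|^2.$$

By nonexpansiveness, $\gamma\|v_0\|\le2d$, so that $\gamma\Delta(x_1)\le2d^2$. By (2.6), $(\Delta(x_n))_{n\ge1}$ is nonincreasing and $\sum_{n\ge1}\gamma^2\|v_n\|^2\le4d^2/\alpha$. Summation gives $2\gamma n\Delta(x_n)\le9d^2/\alpha$. Finally, $\|\bar x-P_Gx_n\|\le d_G(x_n)$ by nonexpansiveness, which yields the second estimate. □

**6.2. Upper bounds.** The iteration may take exponentially many steps to approach its limit. The second part of the next theorem replaces most of them by proximal steps of geometrically increasing length.

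**THEOREM 6.3.** *Consider Problem 6.1.*

- (i) *Given $k\in\mathbb N$, a point within $2^{-k}$ of $\bar x$ can be computed in space polynomial in the size of the data and in $k$.*
- (ii) *Given a rational $\varepsilon\in\,]0,1[$, a point within $\varepsilon\,d_G(x_0)$ of $\bar x$ can be computed in time polynomial in the size of the data (including $\varepsilon$), in $1/\alpha$, and in $1/\varepsilon$.*

*Proof.* All the maps used below are nonexpansive and fix the points of $G$. If we round each iterate to within $\delta$, the error after $n$ steps is therefore at most $n\delta$, and the iterates stay within $d+n\delta$ of $P_Gx_0$.

(i): By Lemma 6.2(ii)&(iii), we can compute an integer $n$ with polynomially many digits such that $\|x_n-\bar x\|\le2^{-k-1}$. Perform $n$ steps with rounding error $2^{-k-1}/n$. Only the current iterate and a counter are stored between steps.

(ii): If $d=0$, return $x_0$. Otherwise, set $m=\lceil280/(\alpha\varepsilon)^2\rceil$ and $\nu=\varepsilon^2/8$, and define

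$$p_0=x_m,\qquad h_k=\gamma(1+\nu)^k,\qquad p_{k+1}=\operatorname{prox}_{h_kF}p_k,\qquad\Delta_k=\Delta(p_k).$$

Then $v_k=(p_k-p_{k+1})/h_k\in\partial F(p_{k+1})$. Consequently, $h_k\|v_k\|^2\le\Delta_k-\Delta_{k+1}$ and, for every $g\in G$,

$$2h_k\Delta_{k+1}\le\|p_k-g\|^2-\|p_{k+1}-g\|^2.$$

Taking $g=P_Gx_0$ gives $\sum_kh_k\Delta_{k+1}\le d^2/2$. By Lemma 6.2(ii), $d_G(p_k)\to0$. Since the distances to the points of $G$ are nonincreasing, $(p_k)$ converges to a point $p_\infty$, and $\|p_k-p_\infty\|\le2d_G(p_k)$.

Let $p(\cdot)$ travel from $p_k$ to $p_{k+1}$ in time $h_k$. On this segment, $F(p(t))\le F(p_k)$ and $\langle p(t)-p_{k+1}\mid v_k\rangle\ge0$. Hence $p$ is a descent curve with defect $e=\Delta_k-\Delta_{k+1}$ there. We have $\int\|\dot p\|^2\le\Delta_0$ and, by summation by parts,

$$\int_0^{+\infty}e=\sum_kh_k(\Delta_k-\Delta_{k+1})\le\gamma\Delta_0+\nu\sum_kh_k\Delta_{k+1}\le\gamma\Delta_0+\frac{\nu d^2}2.$$

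Proposition 2.7, applied to the orbit $(x_n)_{n\ge m}$, and Lemma 6.2(iii) give

$$\|\bar x-p_\infty\|^2\le\nu d^2+\frac{7\gamma\Delta_0}\alpha\le\Big(\nu+\frac{35}{\alpha^2m}\Big)d^2\le\frac{\varepsilon^2d^2}4.$$

Finally, $\Delta_{k+1}\le d^2/(2h_k)$, and $d^2$ is a positive rational of polynomial size. Lemma 6.2(ii) thus provides an index $k$, polynomial in the size of the data and in $1/\varepsilon$, such that $\|p_k-p_\infty\|\le\varepsilon d/4$. Compute $p_k$ with total rounding error at most $\varepsilon d/4$. □

**6.3. Completeness.** We now combine the two sides.

**COROLLARY 6.4.** *Each of the three versions of Problem 1.1 is PSPACE-complete. It remains so when $G$ is a segment whose endpoints are included in the data.*

*Proof.* Hardness follows from Lemma 2.1 and Theorem 5.1 with $\varepsilon=1/3$. Membership follows from Theorem 6.3(i) with $\beta=\gamma=\alpha=1$ and $k=3$. □

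Hardness is not confined to problems with several solutions. It also affects regularization by early stopping.

**COROLLARY 6.5.** *Consider the iteration of Problem 1.1(i), now with an injective rational matrix $T$ such that $\|T\|^2<2$, and let $n$ be given in binary. Under the promise that the first coordinate of $x_n$ is at most $1/3$ or at least $2/3$, it is PSPACE-complete to decide which.*

*Proof.* Membership follows by simulation with rounding, as in Theorem 6.3(i). For hardness, take the instance of Theorem 5.1 with $\varepsilon=1/9$. Lemma 6.2 provides $n$, with polynomially many digits, such that $\|x_n-\bar x\|\le1/9$. All the iterates have norm at most $2\|g_0\|$.

Append the rows $\delta\,\mathrm{Id}$ to $T$ and zeros to $z$, where $\delta\in\,]0,1[$ is a rational of polynomial size such that $2n\delta^2\|g_0\|\le1/9$. The new matrix is injective and has squared norm $1+\delta^2$. The new iteration map is nonexpansive, and it differs from the old one by at most $2\delta^2\|g_0\|$ along the old orbit. The $n$th iterate therefore moves by at most $1/9$, and its first coordinate is within $1/3$ of $[\Phi]$. □

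**REMARK 6.6.**

- (i) By Lemma 2.2, the projection of $x_0$ onto $G$ can be computed in polynomial time in Problem 6.1. Suppose that some polynomial-time procedure associated with every instance a convex quadratic program whose unique solution is $\bar x$. Then Corollary 6.4 would give $\mathrm P=\mathrm{PSPACE}$. Likewise, unless $\mathrm{NP}=\mathrm{PSPACE}$, the answer to Problem 1.1 has no certificates of polynomial size that can be checked in polynomial time.
- (ii) In the hard instances, $d_G(0)$ is exponentially larger than the length of $G$. By Theorem 6.3(ii), Problem 1.1 is solvable in polynomial time on any class of instances for which $d_G(0)$ is polynomially bounded. Conversely, the dependence on $1/\varepsilon$ in that theorem cannot be improved to a polynomial dependence on $\log(1/\varepsilon)$ unless $\mathrm P=\mathrm{PSPACE}$.
- (iii) Our proofs rely on the iterates following a first-order descent curve. They do not cover accelerated methods whose momentum coefficient tends to $1$, such as FISTA.
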